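# How Many Images Does Task Sparsity Need? Sharp Logarithmic Thresholds for Random Binary Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Park et al. (2026) proved that a sufficiently rich family of sparse nonlinear tasks identifies $d$ binary factors, provided the data contain all $2^d$ combinations of them. We ask how far this requirement can be lowered. We consider images with independent uniform factors, and tasks that apply a fixed function $f$ to a uniformly random $k$-tuple of factors. Here $k$ is fixed, $d\to\infty$, and no nonempty set of input flips leaves $f$ unchanged.

Let $c^*\log_2 d$ be the classical sample bound for finding the support of one task when the factors are *known*. We show that $(c^*+\varepsilon)\log_2 d$ images suffice when they are *unknown*: with high probability, every $d$-bit representation of average sparsity at most $k+o(1)$ reproduces all but $o(d)$ factors exactly on these images. For a class of functions that includes all symmetric ones, $c^*=k/H$, where $H$ is the label entropy, and the constant is optimal. Below it, a representation drawn independently of the data is asymptotically as sparse, in expectation, as the true one. Above a second explicit constant, all $d$ factors are recovered. For large $k$ and almost every balanced yes/no function, the two constants are $k$ and $k+1$.

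## 1 Introduction

A simple explanation is evidence of the truth only when there are enough data to rule out coincidences. Task sparsity is one notion of simplicity: among all representations that solve a collection of tasks, it prefers the one in which each task reads the fewest coordinates. Park et al. (2026) show that this preference recovers binary ground-truth factors even when the task heads are nonlinear. Their proof assumes that every combination of the $d$ factors occurs, so it needs at least $2^d$ distinct images.

How many images does the principle need? Full support is central to the existing argument. It forces a sufficient $d$-bit encoder to be a bijection of the cube, so that sparsity can be bounded by counting preimages. On a small dataset almost all codewords are unused, and the encoder has room to memorize labels.

The main obstacle is that the encoder is chosen after the data are seen. On $N$ images it is an arbitrary table of $Nd$ bits, as many as the dataset contains, so a direct union bound over encoders fails. We instead prove a local statement that holds for all encoders at once: a bounded number $n$ of learned coordinates can only serve typical tasks that involve $O(n)$ factors in total. A canonical Ramsey theorem then aligns the learned coordinates with the true factors.

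For independent uniform factors, uniformly random supports of fixed size $k$, and a fixed task function with no flip symmetry, this gives three results as $d\to\infty$.

1. With $c\log_2d$ images and $1<c<c^*$, sparse heads can fit almost all tasks using the wrong features. For symmetric tasks, a representation with no information about the factors is asymptotically as sparse as the truth in expectation (Theorem 1).
2. For $c>c^*$, almost every task can be fitted with $k$ coordinates only by reading approximate copies of its own factors. This holds at width $d^{1+o(1)}$ and tolerates a small training error (Theorem 2).
3. At width $d$, the sparsest representations recover all but $o(d)$ factors exactly when $c>c^*$, and all factors when $c$ exceeds an explicit constant $c^{**}$ (Theorem 3).

In this setting the requirement therefore falls from $2^d$ images to $\Theta(\log d)$.

## 2 Related Works

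**Disentanglement from Task Sparsity.** Lachapelle et al. (2023) prove identifiability for sparse linear heads, assuming inputs whose feature vectors span the latent space, and hence at least $d$ inputs. Fumero et al. (2023) also work with linear heads. Zheng et al. (2026) give population-level nonparametric results for continuous latents. The closest work is Park et al. (2026, Theorems 3 and C.3), whose binary representations and objective we adopt. They assume full support, together with a common anchor and joint distinguishability for the tasks on each support. We remove these three assumptions, at the price of random data, uniform supports and an asymptotic conclusion.

**Support Recovery with Known Features.** The formula for $c^*$ is not ours. It is the information-theoretic bound for group testing and for general sparse observation models (Malyutov, 1978; Atia & Saligrama, 2012; Aksoylar et al., 2017). In that literature the feature matrix is observed. Our main contribution is that the same constant suffices when the whole matrix is replaced by one chosen to fit the labels. Our lower bound applies the soft-covering method (Wyner, 1975; Steinberg, 1998).

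**Uniqueness in Dictionary Learning.** If factors are viewed as atoms and label vectors as signals, our problem is a nonlinear binary form of dictionary learning. Uniqueness for linear dictionaries is proved by intersecting spans of atoms (Aharon et al., 2006; Hillar & Sommer, 2015; Garfinkle & Hillar, 2019), and an early version of Hillar and Sommer's paper also used Ramsey theory. We replace dimension by empirical entropy. The idea that a few stored bits cannot answer queries about many independent inputs is familiar from cell-sampling lower bounds (Siegel, 2004).

## 3 Preliminaries

**Problem setting.** Logarithms are in base 2, and $h$ is the binary entropy function. Fix $k\ge2$, a finite label set $\mathcal Y$, a *template* $f:\{0,1\}^k\to\mathcal Y$, and $c>0$. The dataset consists of
$$N=\lceil c\log d\rceil$$
images. The values of factor $v\in[d]$ on these images form a column $u_v\in\{0,1\}^N$, and all $Nd$ bits are independent and uniform. A *task* is an ordered tuple $a$ of $k$ distinct factors. Its label vector is $y_a=f(u_{a_1},\dots,u_{a_k})$, computed image by image. Tasks are weighted uniformly. All limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$.

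**Representations.** On the dataset, an encoder of width $m$ is a list $Z=(z_1,\dots,z_m)$ of columns in $\{0,1\}^N$. It may depend arbitrarily on the data. Following Park et al. (2026), let $s_Z(a)$ be the least number of coordinates of which $y_a$ is a function, or $\infty$ if there is no such set, and let
$$\mathcal L(Z)=\mathbb E_a\,s_Z(a).$$
The true representation $Z^\star=(u_1,\dots,u_d)$ has $\mathcal L(Z^\star)\le k$.

Match as many factors as possible to distinct coordinates that equal them, or their complements, on all $N$ images. Let $e(Z)$ be the number of unmatched factors. At width $d$, $e(Z)=0$ means that $Z$ equals $Z^\star$ up to permutation and negation.

**Fits.** An *$\varepsilon$-fit* of a task $a$ is a tuple $j\in[m]^k$ and a head $g:\{0,1\}^k\to\mathcal Y$ such that $g(z_{j_1},\dots,z_{j_k})$ differs from $y_a$ on at most $\varepsilon N$ images. It is *exact* if $\varepsilon=0$. It is *$\eta$-faithful* if, after reordering and negating its inputs, the head equals $f$ and the $i$-th input differs from $u_{a_i}$ on at most $\eta N$ images, for every $i$.

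We make the following assumption throughout.

**Assumption 1** (Aperiodicity). *For every nonzero $w\in\{0,1\}^k$ there is a $\xi$ with $f(\xi\oplus w)\ne f(\xi)$.*

In particular, $f$ depends on every input. The assumption holds if $f$ has an *anchor*, that is, an input whose label no other input shares. It also holds for every monotone $f$ that depends on all its inputs. Some such condition is needed: for parity with even $k$, adding one fixed column to every factor changes no label.

**The two constants.** Let $\xi$ be uniform on $\{0,1\}^k$. For $I\subseteq[k]$, define the label uncertainty and the best prediction accuracy when the inputs in $I$ are hidden:
$$H_I=H\big(f(\xi)\mid\xi_{I^c}\big),\qquad p_I=\max_g\Pr\big[f(\xi)=g(\xi_{I^c})\big].$$
Set
$$c^*=\max_{I\ne\emptyset}\frac{|I|}{H_I},\qquad c^{**}=\max_{I\ne\emptyset}\frac{|I|+1}{\log(1/p_I)}.$$
For nonempty $I$ we have $0<\log(1/p_I)\le H_I\le|I|$. Hence $1\le c^*<c^{**}<\infty$ and $c^{**}\ge2$. We call $f$ *regular* if $I=[k]$ attains the first maximum, so that $c^*=k/H(f(\xi))$.

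## 4 Main Results: Where Identification Is Possible

We first construct representations that defeat task sparsity below $c^*$ (Section 4.1). We then show that sparse heads must read the right features above $c^*$ (Section 4.2). Finally, we deduce identifiability of the representation (Section 4.3).

### 4.1 Task sparsity fails with too few images

**Theorem 1** (Failure below the threshold).

*(a) If $1<c<c^*$, there are $\eta>0$ and a random representation of width $d$ in which, w.h.p., all but an $o(1)$ fraction of tasks have an exact fit that is not $\eta$-faithful.*

*(b) If $f$ is regular and $c<c^*$, there is a random representation $Z$ of width $d$, independent of the factors, such that $\mathcal L(Z)\le k+o(1)$ w.h.p. and*
$$\mathbb E\,\mathcal L(Z)\le\mathbb E\,\mathcal L(Z^\star)+o(1).$$
*If $c\ne1$, it has $e(Z)=(1-o(1))d$ w.h.p.*

*(c) If $|\mathcal Y|=2$ and $c<k$, there is a fixed representation of width $d$ in which every task has sparsity at most $k$. It has $e(Z)=(1-o(1))d$ w.h.p.*

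The failure in (b) occurs even though every image is labelled for all $(1-o(1))d^k$ tasks. There are so few typical label vectors that unrelated columns can express almost all of them.

### 4.2 Sparse heads are faithful above the threshold

**Theorem 2** (Faithfulness). *Let $c>c^*$ and $m=m(d)\le d^{1+o(1)}$. For every $\eta>0$ there is an $\varepsilon>0$ such that the following holds w.h.p. In every representation of width $m$, at most an $\eta$ fraction of tasks have an $\varepsilon$-fit that is not $\eta$-faithful.*

The special case $Z=Z^\star$ is support recovery with known features. Theorem 2 holds simultaneously for all representations, including those designed to imitate the labels. Whenever $c^*>1$, Theorem 1(a) shows that its constant is optimal.

### 4.3 The sparsest representation is disentangled

**Theorem 3** (Identifiability from logarithmically many images). *Consider representations of width $d$.*

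*(a) Let $c>c^*$. For every $\delta>0$ there is a $\kappa>0$ such that, w.h.p., every $Z$ with $e(Z)\ge\delta d$ has $\mathcal L(Z)\ge k+\kappa$.*

*(b) Let $c>c^{**}$. There is a $\kappa>0$ such that, w.h.p., every $Z$ with $e(Z)\ge1$ has*
$$\mathcal L(Z)\ge k+\kappa\,\frac{e(Z)}{d}.$$
*In particular, $Z^\star$ is the unique minimizer of $\mathcal L$, up to permutation and negation.*

Part (b) gives the identifiability conclusion of Park et al. on a dataset of $O(\log d)$ images. For regular templates, Theorem 1(b) shows that the constant in part (a) is optimal. Both parts are lower bounds on $\mathcal L$, so by averaging they extend to any fixed finite mixture of aperiodic templates, using the largest threshold.

**Scope of Theorem 3.** The theorem of Park et al. allows every $k<d$ and arbitrary positive support probabilities, so ours does not contain it. Our bounds on how large $d$ must be are very poor, because of the Ramsey argument. We give no optimization algorithm, and dependent factors such as one-hot attributes are outside our model.

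## 5 Analysis

The statements in this section are proved in Section A.4.

**Q: What are the thresholds for concrete tasks?**

**A:** They can be computed from the following proposition.

**Proposition 1.**

*(a) Every symmetric template is regular.*

*(b) An injective template has $c^*=1$ and $c^{**}=2$. For $c<2$, w.h.p. $Z^\star$ is not the unique minimizer up to permutation and negation.*

*(c) As $k\to\infty$, a $1-o(1)$ fraction of balanced functions $\{0,1\}^k\to\{0,1\}$ are aperiodic and regular, with $c^*=k$ and $c^{**}=k+1$.*

| Question about $k$ factors | $c^*$ |
|---|---|
| How many are present? | $k/H(\mathrm{Bin}(k,1/2))$ |
| Is any present? | $k/h(2^{-k})$ |
| Are most present? ($k$ odd) | $k$ |
| Which are present? | $1$ |

Injective templates satisfy the task assumption of Park et al. For them, $2\log d$ random images is the sharp threshold for exact identification.

**Q: Does identification on the dataset constrain unseen images?**

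**A:** It does wherever the model remains accurate, because the heads have also been identified.

**Corollary 1.** *Let $c>c^*$ and $\beta>0$. W.h.p., every width-$d$ representation with $\mathcal L(Z)\le k$ has a permutation and negation of its coordinates with the following property. Give each task any sparsest exact head. Take a new image with at least $\beta d$ factors of each value, and any code for it on which these heads err on at most a $\delta$ fraction of tasks. Then the code differs from the true factors in at most $(O(\delta)+o(1))d$ positions.*

**Q: Are all the tasks needed?**

**A:** A nearly linear number suffices for Theorem 3(a).

**Corollary 2.** *Theorem 3(a) remains true when $\mathcal L$ is averaged over $T$ independent uniform tasks, provided $T/(d\log d)\to\infty$.*

## 6 Closing Remarks

For independent uniform factors and aperiodic tasks on uniformly random supports of fixed size, task sparsity needs only logarithmically many images. For regular templates, the sharp threshold for recovering almost all factors is $k\log d/H(f(\xi))$. To first order, learning the representation then costs no more images than finding one task's support in a known representation.

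Three questions remain open. First, we locate the threshold for recovering *every* factor exactly only for injective templates. Second, it would be useful to treat widths $d^{\mu}$ with fixed $\mu>1$, where our counting of boxes breaks down. Finally, a proof without Ramsey theory might allow $k$ to grow and give usable finite-size bounds.

## A Proofs

Implicit constants may depend on $f$, $c$ and other fixed parameters, but never on the representation. We repeatedly use the fact that, for $\eta\le1/2$, a uniform column lies within distance $\eta N$ of a given column with probability at most $2^{-N(1-h(\eta))}$.

The positive results use countably many properties of the dataset, each of which holds w.h.p. By a diagonal argument, there are events of probability $1-o(1)$ on which each property holds for all large $d$. We argue deterministically on these events.

### A.1 Proof of Theorem 1

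Suppose $c<c^*$, and put $\Delta(I)=|I|-cH_I$. Then $\Delta(\emptyset)=0$ and $\max\Delta>0$. Let $I$ be an inclusion-minimal maximizer. It is nonempty, and
$$c\,(H_I-H_{I\setminus A})<|A|\qquad\text{for all }\emptyset\ne A\subseteq I.\tag{1}$$
If $f$ is regular, then $\Delta(J)\le|J|(1-c/c^*)$ for all $J$, with equality at $J=[k]$. In that case $I=[k]$.

For each $i\in I$, draw a *pool* of $P=\lfloor d/\log d\rfloor$ independent uniform columns. Let $\omega$ consist of further independent uniform columns for the positions outside $I$. Given $\omega$, let $Q$ be the law of $f(\omega,v)$ when $v=(v_i)_{i\in I}$ consists of independent uniform columns. Given also the pools, let $Q'$ be its law when each $v_i$ is chosen uniformly from its pool.

**Lemma A.1** (Soft covering). *The expected total variation distance between $Q$ and $Q'$ is $o(1)$.*

*Proof.* For a tuple $v$ and $A\subseteq I$, put $y=f(\omega,v)$ and $R_A(v)=Q(y\mid v_A)/Q(y)$. The numerator is the probability of obtaining $y$ when the columns of $v$ outside $A$ are resampled.

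For uniform $(\omega,v)$, $\log R_A(v)$ is a sum of $N$ bounded i.i.d. terms with mean $H_I-H_{I\setminus A}$. By (1) and the law of large numbers, there is a $\tau>0$ such that, with probability $1-o(1)$, $R_A(v)\le d^{|A|-\tau}$ for all nonempty $A$. Call such a $v$ typical.

Given $\omega$, draw $y\sim Q$ independently of the pools. Summing over all choices of one column from each pool, set
$$X=P^{-|I|}\sum_v\frac{\mathbf 1[v\text{ typical},\ f(\omega,v)=y]}{Q(y)}\ \le\ \frac{Q'(y)}{Q(y)}.$$
Averaging over $y$ first gives $\mathbb EX=1-o(1)$. In $\mathbb EX^2$, a pair of choices that coincide exactly in the positions $A$ contributes at most $P^{-2|I|}\,\mathbb E[\mathbf 1[v\text{ typical}]R_A(v)]$. There are at most $P^{2|I|-|A|}$ such pairs, and $R_\emptyset=1$. Therefore
$$\mathbb EX^2\le1+\sum_{A\ne\emptyset}P^{-|A|}d^{|A|-\tau}=1+o(1).$$
The expected distance is $\mathbb E(1-Q'(y)/Q(y))_+\le\mathbb E|1-X|=o(1)$. ∎

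**Part (a).** Overwrite a fixed set of $|I|P=o(d)$ true columns with the pools. Fix a task $a$ that avoids these indices, and take $\omega=(u_{a_i})_{i\notin I}$. Then $y_a\sim Q$, independently of the pools. By Lemma A.1, $y_a$ lies in the support of $Q'$ with probability $1-o(1)$. This gives an exact fit that uses a pool column.

Choose $\eta\in(0,1/2)$ with $c(1-h(\eta))>1$. With probability $1-o(1)$, no pool column is within $\eta N$ of any $u_{a_i}$ or its complement. The fit is then not $\eta$-faithful. Markov's inequality over tasks finishes the proof.

**Part (c).** Partition the images into blocks, and store every column that is supported inside a single block. Every binary vector is the XOR of one stored column per block. With $k$ blocks of size at most $\lceil N/k\rceil$, this *block code* has $O(d^{c/k})=o(d)$ columns. Pad it with zero columns. W.h.p. only $o(d)$ factors are constant, so $e(Z)=(1-o(1))d$.

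**Part (b).** Here $I=[k]$. Take the pools to be uniformly random disjoint sets of true columns. Choosing one member from each then gives a uniform task $a$. Let $Z'$ be an independent copy of $Z^\star$. By Lemma A.1 and convexity, the laws of $(Z^\star,y_a)$ and $(Z',y_a)$ are at total variation distance $o(1)$. The same is therefore true of $s_{Z^\star}(a)$ and $s_{Z'}(a)$.

Form $Z$ by overwriting $O(\sqrt d)$ randomly chosen columns of $Z'$ with a block code whose blocks have size at most $\lceil\frac12\log d\rceil$. There are $O(1)$ blocks and $O(1)$ bits per label, so $s_Z(a)=O(1)$ always. With probability $1-o(1)$, we have $s_{Z'}(a)\le k$ and a given smallest fitting set survives the overwriting, so that $s_Z(a)\le s_{Z'}(a)\le k$. Hence
$$\mathbb E\mathcal L(Z)\le\mathbb E\mathcal L(Z^\star)+o(1),\qquad \mathbb E(\mathcal L(Z)-k)_+=o(1).$$

Finally, keep one copy of each column and replace the other copies by zero, which changes no sparsity. If $c<1$, only $o(d)$ columns are nonzero, and we conclude as in (c). If $c>1$, independence bounds the expected number of matched factors by $2d^22^{-N}=o(d)$. ∎

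### A.2 Proof of Theorem 2

Write $\hat H$ for entropy when the image is drawn uniformly from the dataset. Write $u_B$ for the true columns indexed by $B$.

Since $c>c^*$, we can fix $\gamma>0$ with $H_I>|I|(1/c+\gamma)$ for all nonempty $I$. Call a task *informative* if
$$\hat H(y_a\mid u_{a_{I^c}})\ge|I|(1/c+\gamma)\qquad\text{for all }I\subseteq[k].\tag{2}$$
By the law of large numbers and Markov's inequality, w.h.p. all but an $o(1)$ fraction of tasks are informative.

Call $B\subseteq[d]$ *$M$-generic* if
$$\hat H(u_V\mid u_B)\ge|V|(1-1/c)-1\qquad\text{whenever }V\cap B=\emptyset,\ |V|\le M.\tag{3}$$

**Lemma A.2.** *Fix $M$ and $r$. W.h.p. the empty set is $M$-generic, and so is the set of entries of all but an $o(1)$ fraction of the sequences in $[d]^r$.*

*Proof.* A conditional type class of conditional entropy $t$ has at most $2^{Nt}$ members, and there are polynomially many types in $N$ (Csiszár & Körner, 2011, Chapter 2). So (3) fails for given bounded sets $B,V$ with probability at most
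$$N^{O(1)}2^{-N(|V|/c+1)}\le d^{-|V|-c+o(1)}.$$
Summing over $V$ shows that a given $B$ fails with probability $o(1)$. Now apply Markov's inequality. ∎

The next lemma is the local statement that holds for every encoder. Put $K(n)=2(n+1)/\gamma$.

**Lemma A.3** (Few coordinates serve few factors). *Let $B$ be $M$-generic, with $M\ge K(n)+k$. Let $W$ consist of any $n$ binary columns. The informative tasks with $\hat H(y_a\mid W,u_B)\le\gamma/2$ together involve at most $K(n)$ factors outside $B$.*

*Proof.* Suppose not. Choose such tasks one at a time, each containing a factor not in $B$ and not seen before. Stop when the set $V$ of factors seen outside $B$ has more than $K(n)$ elements. Then $|V|\le M$.

Consider one chosen task $a$. Let $I$ be the positions of its new factors, and let $O$ consist of $B$ and all earlier factors. Since $y_a$ is a function of $u_a$,
$$\begin{aligned}
\hat H(u_{a_I}\mid W,u_O)&\le\hat H(y_a\mid W,u_B)+\hat H(u_{a_I}\mid y_a,u_{a_{I^c}})\\
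&\le\gamma/2+|I|-\hat H(y_a\mid u_{a_{I^c}})\\
&\le|I|(1-1/c-\gamma/2).
\end{aligned}$$
The chain rule and $\hat H(W)\le n$ give
$$\hat H(u_V\mid u_B)\le n+|V|(1-1/c-\gamma/2).$$
Together with (3), this yields $|V|\le K(n)$, a contradiction. ∎

From now on $M$ is taken large enough for each application. We also use the following theorem of Rado (1954); see Azócar Carvajal et al. (2024) for bounds.

**Theorem A.4** (Rado). *For all $k,n$ there is an $R$ with the following property. For every colouring $\chi$ of $[R]^k$, with any number of colours, there are $n$-element sets $J_1,\dots,J_k\subseteq[R]$ and a set $D\subseteq[k]$ such that, on $J_1\times\dots\times J_k$,*
$$\chi(j)=\chi(j')\iff j_D=j'_D.$$

The conclusion passes to smaller product sets. By iterating, we can therefore choose $R$ so that it holds for $k$ colourings at once, each with its own set $D$.

*Proof of Theorem 2.* We may assume $\eta<1/2$, and $m\ge d$ by padding. Choose $n\ge2$, and then $\varepsilon\in(0,1/2)$, such that
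$$n^2>K(kn),\qquad2^{1-n}<\frac\eta{2k},\qquad n^k\varepsilon\le\frac\eta2,\qquad h(\varepsilon)+\varepsilon\log|\mathcal Y|\le\frac\gamma2.$$
By Fano's inequality, an $\varepsilon$-fit using columns of $W$ gives $\hat H(y_a\mid W)\le\gamma/2$.

Call a set of $n$ factors *degenerate* if their columns all agree on more than $\eta N/(2k)$ images. By the Chernoff and Markov inequalities, there is a $\tau>0$ such that w.h.p. at most $d^{n-\tau}$ sets are degenerate.

Suppose that some representation violates the theorem.

**Step 1: A dense family of unfaithful fits.** There are $\Omega(d^k)$ informative tasks with an unfaithful $\varepsilon$-fit. Choose one such fit per task, and keep those with the most common head $g$. By Lemma A.3 with $B=\emptyset$, a tuple $j$ serves at most $K(k)^k$ of these tasks. Keep one task per tuple.

We obtain a set $\mathcal J\subseteq[m]^k$ of density $\alpha\ge d^{-o(1)}$, and an injective map $j\mapsto a(j)$, such that $(j,g)$ is an unfaithful $\varepsilon$-fit of $a(j)$.

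**Step 2: Aligning coordinates with factors.** An *$r$-box* is a product of $k$ sets of size $r$ that is contained in $\mathcal J$. Take $R$ from the iterated form of Theorem A.4.

We count boxes as in Erdős (1964). By $k$ applications of Jensen's inequality, at least $\alpha^{R^k}m^{kR}$ choices of $k$ lists in $[m]^R$ have their product inside $\mathcal J$. Only $O(m^{kR-1})$ choices repeat an entry within a list. Hence there are at least $m^{kR}d^{-o(1)}$ $R$-boxes.

In each $R$-box, apply Theorem A.4 to the $k$ colourings $j\mapsto a(j)_i$. This gives an $n$-box $J_1\times\dots\times J_k$ and sets $D_1,\dots,D_k$. The tasks of this box involve at least $n^{|D_i|}$ factors, but are served by at most $kn$ columns. Since $n^2>K(kn)$, Lemma A.3 gives $|D_i|\le1$. Since $a(\cdot)$ is injective, the sets $D_i$ cover $[k]$.

So $D_i=\{\pi(i)\}$ for a permutation $\pi$, and there are injections $\psi_i:J_{\pi(i)}\to[d]$ with
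$$a(j)_i=\psi_i(j_{\pi(i)}).\tag{4}$$
Call an $n$-box satisfying (4) *aligned*. An $n$-box lies in at most $m^{k(R-n)}$ $R$-boxes, so there are at least $d^{kn-o(1)}$ aligned boxes.

The image of an aligned box under $a(\cdot)$ is a product $A_1\times\dots\times A_k$ of $n$-sets of factors. Distinct boxes have distinct images, by injectivity. At most $kd^{kn-\tau}$ such products have a degenerate side. We can therefore fix an aligned box in which no $A_i$ is degenerate.

**Step 3: Reading off the factors.** Discard the images on which the columns of some $A_i$ all agree, or on which one of the $n^k$ fits errs. At most $\eta N$ images are discarded.

Fix a remaining image $x$. Every pattern in $\{0,1\}^k$ occurs at $x$ as the input of some task of the box. Suppose $p,q\in J_{\pi(i)}$ satisfy $u_{\psi_i(p)}(x)\ne u_{\psi_i(q)}(x)$. Since $f$ depends on input $i$, we can choose the other entries of $j$ so that exchanging $p$ for $q$ changes the label at $x$. Both fits are correct at $x$, so $z_p(x)\ne z_q(x)$.

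Both values occur among the bits $u_{\psi_i(p)}(x)$. It follows that
$$z_p(x)=u_{\psi_i(p)}(x)\oplus w_i(x)\qquad\text{for all }p\in J_{\pi(i)},$$
where the bit $w_i(x)$ does not depend on $p$. After reordering the inputs of $g$ by $\pi$, we get $g(\xi\oplus w(x))=f(\xi)$ for all $\xi$.

For two remaining images $x,x'$, flipping by $w(x)\oplus w(x')$ therefore leaves $f$ unchanged. By Assumption 1, $w(x)=w(x')$. Thus every fit in the box is $\eta$-faithful, contradicting Step 1. ∎

### A.3 Proof of Theorem 3

Fix $\sigma\in\{0,1\}^{k-1}$ with $f(0,\sigma)\ne f(1,\sigma)$. We will use the bound
$$\mathcal L(Z)\ \ge\ \mathbb E_a\min\{s_Z(a),k+1\}\ \ge\ k+\Pr_a[s_Z(a)>k]-k\Pr_a[s_Z(a)<k].\tag{5}$$

#### A.3.1 Almost all factors

**Lemma A.5** (Errors on one image). *Fix $\beta>0$ and let $d$ be large. Let $u,z\in\{0,1\}^d$, where $u$ has at least $\beta d$ entries of each value. Call a task wrong if $f(z_a)\ne f(u_a)$. Then either $\Omega(d^k)$ tasks are wrong, or every $v$ with $z_v\ne u_v$ is the first index of $\Omega(d^{k-1})$ wrong tasks.*

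*Proof.* Give index $v$ the type $(u_v,z_v)$. Suppose the types $(0,0)$ and $(1,1)$ each occur at least $\beta d/2$ times. Choosing $a_2,\dots,a_k$ from these types so that they spell $\sigma$ gives the second alternative.

Otherwise, some type $(b,1-b)$ occurs at least $\beta d/2$ times, and so does some type $(1-b,b')$. On indices of these two types, $z$ is either constant or the complement of $u$. By Assumption 1, $f$ is neither constant nor invariant under complementation. So some pattern of these types is answered wrongly, and $\Omega(d^k)$ tasks have that pattern. ∎

*Proof of part (a).* It suffices to show that $\mathcal L(Z)\le k+o(1)$ implies $e(Z)=o(d)$ along every subsequence.

Since $c>1$, we can fix $\eta\in(0,1/4)$ with $c(1-h(2\eta))>1$. Call a factor *isolated* if its column is more than $2\eta N$ from every other true column and its complement. W.h.p. all but $o(d)$ factors are isolated.

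Apply Theorem 2 with arbitrarily small parameters. For all but an $o(1)$ fraction of tasks, every exact fit is $\eta$-faithful. These tasks have $s_Z(a)\ge k$, because a head that ignores an input is not faithful. By (5), all but an $o(1)$ fraction of tasks have $s_Z(a)=k$, and so have a faithful exact fit.

Hence all but $o(d)$ factors are isolated and lie within $\eta N$ of some coordinate, up to negation. A coordinate is this close to at most one isolated factor, and there are only $d$ coordinates. So all but $o(d)$ factors are isolated and have exactly one close coordinate. Permute and negate the coordinates so that $z_v$ is close to $u_v$ for these factors. Faithfulness now gives
$$f(z_{a_1},\dots,z_{a_k})=y_a\tag{6}$$
for all but $o(d^k)$ tasks.

W.h.p. every image has at least $d/3$ factors of each value. Apply Lemma A.5 to each image. The first alternative is excluded by (6). So every $v$ for which the columns $z_v$ and $u_v$ differ anywhere is the first index of $\Omega(d^{k-1})$ tasks violating (6). There are only $o(d)$ such $v$. ∎

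#### A.3.2 All factors

Now let $c>c^{**}$. Choose $\gamma$ small enough that
$$c\log(1/p_I)>|I|+1+c\gamma|I|\qquad\text{for all }I\ne\emptyset.\tag{7}$$
Call a task *ambiguous* if its label is a function of at most $k$ true columns whose indices do not include all of its factors.

**Lemma A.6.** *The following hold w.h.p.*

*(i) Only $o(d^{k-1})$ tasks are ambiguous or not informative.*

*(ii) Every true column is at distance $\Omega(N)$ from the constant columns, the other true columns, and their complements.*

*(iii) For each fixed $q$, on any $q$ distinct images, each pattern is shown by $(2^{-q}+o(1))d$ factors.*

*Proof.* (i) Fix a task. There are $O(d^{|I|})$ choices of a head and at most $k$ factors that miss exactly the positions $I$. Each choice fits with probability at most $p_I^N$. By (7), the task is ambiguous with probability $o(1/d)$.

Next put $t=|I|(1/c+\gamma)$. If (2) fails for $I$, the empirical conditional law $\mu$ of the label satisfies
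$$\prod_x\mu\big(y_a(x)\mid u_{a_{I^c}}(x)\big)>2^{-Nt}.$$
For each fixed conditional law $\mu$, this product has expectation at most $p_I^N$. There are $N^{O(1)}$ possible empirical laws. So the failure probability is at most $N^{O(1)}(2^tp_I)^N$, which is $o(1/d)$ by (7). Markov's inequality over tasks gives (i).

(ii) Since $c>2$, we have $c(1-h(\rho))>2$ for some small $\rho>0$. Take a union bound over pairs of columns at distance $\rho N$.

(iii) Apply Hoeffding's inequality, with a union bound over at most $N^q$ sets of images. ∎

*Proof of part (b).* Put $\theta=4^{1-k}$ and $e=e(Z)$. If (b) failed, there would be a subsequence with $e\ge1$ and $\mathcal L(Z)\le k+o(e/d)$. Part (a) then gives $e=o(d)$. We obtain a contradiction by proving
$$\mathcal L(Z)\ge k+(\theta/2-o(1))\,e/d.\tag{8}$$

Let $F$ be the set of $e$ unmatched factors, and call the $e$ unmatched coordinates *spare*. By maximality of the matching, no spare coordinate equals a column of $F$ or its complement. By Lemma A.6(i), we may disregard tasks that are ambiguous or not informative. Put $K=K(k)$. By Lemma A.3, any $k$ columns determine at most $K^k$ informative tasks.

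**Few tasks become sparser.** A remaining task with $s_Z(a)<k$ must use a spare coordinate. There are $O(ed^{k-2})$ sets of fewer than $k$ coordinates that contain a spare one. Hence $\Pr_a[s_Z(a)<k]=o(e/d)$.

**Many tasks become denser.** There are $(1-o(1))ed^{k-1}$ remaining tasks with $a_1\in F$. Any exact fit of such a task uses a spare coordinate. Fits with at least two spare coordinates serve $O(e^2d^{k-2})=o(ed^{k-1})$ tasks. By (5), the following claim therefore proves (8).

*Claim. For each spare column $z$, at most $(1-\theta/2)d^{k-1}$ informative tasks with $a_1\in F$ are determined by $z$ and $k-1$ matched factors.*

We first show that $z$ is useful for only a bounded number of factors, apart from a small set of exceptional tasks. For $b\in[d]^{k-1}$, let $C(b)$ be the set of factors outside $b$ that occur in informative tasks determined by $(z,u_b)$. Lemma A.3 gives $|C(b)|\le K$.

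Fix an integer $r$ with $K^k(K+1)/r\le\theta/8$. Call a factor *heavy* if it belongs to $C(b)$ for at least an $r^{-2}$ fraction of all $b$, and *light* otherwise. There are at most $Kr^2$ heavy factors. Let $\lambda$ be the fraction of $b$ for which $C(b)$ contains a light factor.

Draw $b^1,\dots,b^r$ independently and uniformly, and let $B$ be the set of their entries. By Lemma A.2, $B$ is generic with probability $1-o(1)$. Applying Lemma A.3 with $W=(z)$, and using the bound $rK$ when $B$ is not generic, gives
$$\mathbb E\,\Big|\bigcup_tC(b^t)\setminus B\Big|\le K+o(1).$$
On the other hand, whenever $C(b^t)$ contains a light factor, select the smallest one. Given $b^t$, this factor belongs to $b^s$ or $C(b^s)$ for some $s\ne t$ with probability at most $1/r+o(1)$. The selected factors that avoid this event are distinct and lie outside $B$. So the expectation is at least $r\lambda-1-o(1)$, and $\lambda\le(K+1)/r+o(1)$.

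The tuples $b$ with a light factor in $C(b)$ thus account for at most $(\theta/8+o(1))d^{k-1}$ tasks. Consider any other task in the claim, and its tuple $b$ of matched factors. Every factor of the task outside $b$ is heavy. In particular $a_1$ is heavy, since it is unmatched. Only $O(d^{k-2})$ tasks have two heavy factors. For the rest, $b$ consists of $a_2,\dots,a_k$, and so
$$y_a\text{ is a function of }(z,u_{a_2},\dots,u_{a_k}).\tag{9}$$

It remains to count the tasks satisfying (9) whose first factor is a heavy $v\in F$. A *conflict* for $v$ is a pair of images on which $z$ agrees and $u_v$ differs. Let $\nu(v)$ be the largest number of disjoint conflicts. Outside a set of $2\nu(v)$ images, $u_v$ equals a constant, $z$, or the complement of $z$. Since $u_v$ is none of these, $\nu(v)\ge1$. Moreover, by Lemma A.6(ii), for any fixed $q$ at most one $v$ has $\nu(v)<q$.

If $(u_{a_2},\dots,u_{a_k})$ spells $\sigma$ on both images of a conflict, then (9) fails. By Lemma A.6(iii), the fraction of tuples $(a_2,\dots,a_k)$ that avoid this on $\ell\le q$ disjoint conflicts is $(1-\theta)^\ell+o(1)$. Choose $q$ with $Kr^2(1-\theta)^q\le\theta/8$. The total number of tasks in the claim is then at most
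$$\Big(\frac\theta8+(1-\theta)+\frac\theta8+o(1)\Big)d^{k-1}\le\Big(1-\frac\theta2\Big)d^{k-1}.$$
This proves the claim and the theorem. ∎

### A.4 Proofs for Section 5

*Proof of Proposition 1.* (a) By symmetry, $H_I$ depends only on $|I|$. Its increments are
$$H_{[\ell]}-H_{[\ell-1]}=1-H\big(\xi_\ell\mid f(\xi),\xi_{\ell+1},\dots,\xi_k\big).$$
They are nonincreasing in $\ell$, by symmetry and because conditioning reduces entropy. Hence $H_{[\ell]}/\ell\ge H_{[k]}/k$.

(b) Here $H_I=\log(1/p_I)=|I|$, which gives both constants. If $c<2$, the true columns are all distinct with probability at most $\exp(-\binom d22^{-N})=o(1)$. Replace one of two equal columns by a column different from it and from its complement. No sparsity increases, and the resulting representation has $e(Z)\ge1$.

(c) Draw $f:\{0,1\}^k\to\{\pm1\}$ uniformly, and put $\beta_I=\mathbb E_\xi\big|\mathbb E[f(\xi)\mid\xi_{I^c}]\big|$. Then $p_I=(1+\beta_I)/2$, and $\mathbb E_f\beta_I\le2^{-|I|/2}$ by Cauchy–Schwarz. Changing one value of $f$ changes $\beta_I$ by at most $2^{1-k}$. By McDiarmid's inequality,
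$$\beta_I\le2^{-|I|/2}+\frac1{4k}\qquad\text{for all }I,$$
except with probability $2^k\exp(-2^k/(32k^2))$. Assumption 1 fails with probability at most $2^k2^{-2^{k-1}}$. The function is balanced with probability at least $1/(2^k+1)$, so both failure probabilities remain $o(1)$ after conditioning on balance.

For large $k$, we get $\beta_I\le3/4$ when $1\le|I|\le k/10$, and $\beta_I\le1/(2k)$ when $k/10<|I|<k$. Balance gives $\beta_{[k]}=0$. In all three cases,
$$H_I\ge\log(1/p_I)=1-\log(1+\beta_I)\ge\frac{|I|+1}{k+1}\ge\frac{|I|}k,$$
with equality throughout at $I=[k]$. ∎

*Proof of Corollary 1.* Use the permutation and negation from the proof of Theorem 3(a). That proof shows that, for all but an $o(1)$ fraction of tasks, every sparsest exact head is the function $f(z_{a_1},\dots,z_{a_k})$. Apply Lemma A.5 to the new image and its code. In either alternative, the fraction of wrong tasks is at least a constant times the fraction of differing positions. The former fraction is at most $\delta+o(1)$. ∎

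*Proof of Corollary 2.* Given the dataset, there are $2^{Nd}$ representations of width $d$, and $Nd=o(T)$. By Hoeffding's inequality and a union bound, w.h.p. the sample mean of $\min\{s_Z(a),k+1\}$ is within $o(1)$ of its expectation for all of them. The proof of Theorem 3(a) uses $\mathcal L$ only through this truncated expectation, in (5). ∎
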